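# Margins Control the Number of Strata Behind Nontransitive Paradoxes

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies that each observe two of $n$ outcome labels can reach nontransitive conclusions after adjusting for a covariate. Mazaheri, Jain, Cook and Bruck model such conclusions as aggregations of "soft rankings," one for each stratum of the covariate. They show that these aggregations fill the linear ordering polytope up to closure. We determine how many soft rankings are required. If the polytope is shrunk toward its center by a factor $1-\delta$, then $\Theta(\min\{n^2,n/\delta^2\})$ soft rankings are necessary and sufficient to represent all of its points exactly. The constants are absolute, and the result holds for every $n\ge2$ and $0<\delta<1$. By contrast, almost every point requires $\binom n2+1$ ordinary rankings.

## 1 Introduction

An explanation of a paradox is more convincing when it is small. Three voters suffice to produce a cycle of majorities, and three strata of a covariate suffice to produce a cycle of causal conclusions. For a large network of conclusions, it is much less clear how many strata an explanation needs.

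**Omitted Label Contexts.** A study has an omitted label context when it records only the subjects whose outcome lies in a chosen set of labels. Suppose that there is one such study for each pair of labels, and that all of them adjust for a covariate using the same weights. Each stratum then contributes a soft ranking, also known as a Bradley–Terry model, and the studies report a weighted average of these.

The main theorem of Mazaheri, Jain, Cook and Bruck (2023), which builds on Mazaheri, Jain and Bruck (2021), identifies the closed convex hull of the soft rankings with the linear ordering polytope. Its proof replaces each voter by a nearly deterministic stratum. Together with Carathéodory's theorem, this leads to about $n^2/2$ strata. Counting parameters shows only that $n/2$ are needed.

**Mixtures of Logits.** The same objects are studied in discrete choice. Block and Marschak (1960) showed that a logit model is a distribution on rankings. McFadden and Train (2000) showed that mixtures of logits approximate random utility models, and Chang, Narita and Saito (2022) determined when this remains true for scores that are linear in given features.

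The closest quantitative results concern approximation. Chierichetti, Kumar and Tomkins (2021) showed that $\tilde\Theta(n)$ logits are necessary and sufficient to approximate the choice probabilities on all subsets. For pairs, sampling $O(\varepsilon^{-2}\log n)$ rankings gives error $\varepsilon$. Almanza et al. (2022) and Aledo et al. (2026) give algorithms for fitting mixtures of rankings to pairwise data.

### 1.1 Summary

We measure how far a network is from inconsistency by its *margin* $\delta$, the fraction of the population that can be taken to be indifferent among all labels. We then count the soft rankings needed to reproduce the network exactly.

**Contributions.** Theorem 1 shows that the worst case at margin $\delta$ has order $\min\{n^2,n/\delta^2\}$. A fixed margin therefore reduces the count from quadratic to linear. The count remains quadratic precisely when $\delta=O(n^{-1/2})$. As a consequence, approximating all networks to error $\varepsilon$ requires $\Omega(\min\{n^2,\varepsilon^{-2}\})$ soft rankings.

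The proofs use several existing ideas. The upper bound combines Maurey's sampling argument (Pisier, 1981) with Kashin representations (Lyubarskii and Vershynin, 2010). The lower bound stores bits in rankings, in the spirit of Maksimenko (2017). It reads them by binary search, as in Ergün et al. (2000), and checks them with the linearity test of Blum, Luby and Rubinfeld (1993).

**Outline.** Section 2 gives the definitions and the theorem. Section 3 proves the upper bound, and Section 4 proves the lower bound. Section 5 discusses the result. Three supporting lemmas are proved in the appendices.

**Notation.**

- The labels are $[n]=\{1,\dots,n\}$, and $i\succ j$ means that a ranking places $i$ above $j$.
- $c$ and $C$ are positive absolute constants that may change from line to line. We write $a\lesssim b$ for $a\le Cb$.
- $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We put $\|E\|_4=(\sum_{i,j}E_{ij}^4)^{1/4}$.
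- For a matrix $M$, we write $M_g$ for column $g$, and $M(S,T)=\sum_{i\in S,j\in T}M_{ij}$.
- A sign vector or sign matrix has entries $\pm1$.

## 2 Networks with a Margin

A *network* assigns a number $F(i,j)=1-F(j,i)$ to each ordered pair of distinct labels.

**Definition 1 (Aggregation of Rankings).** A ranking gives the network $\mathbf 1[i\succ j]$. The convex hull of these networks is the linear ordering polytope $\mathcal P_n$, which has dimension $\binom n2$.

**Definition 2 (Aggregation of Soft Rankings).** A score vector $\theta\in\mathbb R^n$ gives the soft ranking
$$B_\theta(i,j)=\frac{e^{\theta_i}}{e^{\theta_i}+e^{\theta_j}}.$$
An aggregation of soft rankings (ASR) of size $k$ is a convex combination of $k$ soft rankings.

Adding independent standard Gumbel variables to the scores and sorting gives a random ranking with $\Pr(i\succ j)=B_\theta(i,j)$. Thus every ASR lies in $\mathcal P_n$.

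**Definition 3 (Margin).** For $0<\delta<1$, a network has margin $\delta$ if it equals $(1-\delta)R+\delta/2$ for some $R\in\mathcal P_n$. Let $K(n,\delta)$ be the least $k$ such that every network with margin $\delta$ is an ASR of size $k$.

Every interior point of $\mathcal P_n$ has a positive margin. For example, the Condorcet cycle with weights $2/3$ lies on the boundary, while the cycle with weights $3/5$ has margin $2/5$.

**Observation 1.** Every ASR of size $k$ arises from adjusting for a covariate with $k$ strata. To see this, give stratum $x$ the weight of the $x$th soft ranking, and let $p_{x,i}$ be the probability vector proportional to its exponentiated scores. Set
$$\Pr(\text{treated},i\mid x)=\frac{p_{x,i}}{2n},\qquad \Pr(\text{untreated},i\mid x)=\frac1n-\frac{p_{x,i}}{2n}.$$
The label is independent of the stratum, so all contexts use the same weights. Their adjusted probabilities for the treated group form the given ASR.

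**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $0<\delta<1$,*
$$c\,\min\Big\{n^2,\frac n{\delta^2}\Big\}\;\le\;K(n,\delta)\;\le\;C\,\min\Big\{n^2,\frac n{\delta^2}\Big\}.$$

A margin gives no such saving for ordinary rankings. Aggregations of at most $\binom n2$ rankings lie in finitely many hyperplanes, so almost every network requires $\binom n2+1$ of them.

## 3 Few Soft Rankings Suffice

We first prove the upper bound.

**Lemma 2.** $K(n,\delta)\lesssim\min\{n^2,n/\delta^2\}$.

The plan is to approximate the network by sampling and then spend the margin on canceling the error. The cancellation uses a Lipschitz form of Kashin's representation, proved in Appendix A.

**Lemma 3.** *There is an absolute constant $\rho>0$ with the following property. Call a $q\times p$ sign matrix $\Phi$ spread if $\|\Phi\|\le2\sqrt q$ and there is an odd, $3\sqrt q$-Lipschitz map $\Psi:\mathbb R^p\to[-1,1]^q$ such that*
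$$\Phi^\top\Psi(a)=qa\qquad\text{whenever }\|a\|\le\rho.$$
*If $p\le\rho q$, a uniformly random $q\times p$ sign matrix is spread with probability at least $1-4e^{-\rho q}$.*

Let $X_\theta=2B_\theta-1$. This is the antisymmetric matrix with entries $\tanh((\theta_i-\theta_j)/2)$.

**Lemma 4.** *Every antisymmetric $n\times n$ matrix $E$ is a nonnegative combination of $O(n)$ matrices $X_\theta$, with coefficients summing to at most $C_0\|E\|_4$. Here $C_0$ is an absolute constant.*

**Proof.** Since $X_{-\theta}=-X_\theta$, we may use real coefficients and bound the sum of their absolute values. Adding dummy labels, we may assume $n=2^h$.

*Levels.* Identify the labels with $\{0,1\}^h$ at random. The level of a pair is the length of its longest common prefix. Let $E^{(\ell)}$ be the part of $E$ at level $\ell$. A pair has level $\ell$ with probability at most $2^{-\ell}$, so $\mathbb E\|E^{(\ell)}\|_4\le2^{-\ell/4}\|E\|_4$. Fix an identification with
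$$\sum_\ell\|E^{(\ell)}\|_4\le7\|E\|_4.$$
The labels with a given prefix of length $\ell$ form a block with two halves of size $p=n/2^{\ell+1}$. The pairs at level $\ell$ are those joining the two halves of a block.

*Rank-one terms.* Let $H\neq0$ be antisymmetric and supported on level $\ell$, and put $\lambda=\|H\|_4$. In each block, $H$ is given by a $p\times p$ matrix. By Cauchy–Schwarz, the squared entries of any $S\times T$ submatrix sum to at most $\lambda^2\sqrt{|S||T|}$. Every nonempty submatrix therefore has a row or a column of norm at most $\lambda$.

Removing these one at a time splits the matrix into two parts, one with rows of norm at most $\lambda$ and one with columns of norm at most $\lambda$. This is the splitting behind Littlewood's $4/3$ inequality.

Take a spread $q\times p$ matrix with $q=\lceil2p/\rho\rceil$ and rows $\phi_1,\dots,\phi_q$. Every $a$ with $\|a\|\le\lambda$ satisfies
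$$a=\frac{\lambda}{\rho q}\sum_{t=1}^q\Psi(\rho a/\lambda)_t\,\phi_t .$$
Apply this to the rows of the first part and the columns of the second. It expresses $H$ as $\lambda/(\rho q)$ times a sum of $2q$ antisymmetric terms. In every block, each term has the form $w\phi^\top$ from one half to the other, with $w\in[-1,1]^p$ and $\phi$ a sign vector.

*Four soft rankings for each term.* The continuous function
$$\psi(z)=\tanh\frac{z+2}2-\tanh\frac{z-2}2$$
satisfies $\psi(0)>1$ and tends to $0$ at infinity. We can therefore choose scores $\theta_i,\theta_i'$ on the first half with $\psi(\theta_i)-\psi(\theta_i')=w_i$. On the block, form
$$X_{(\theta,-2\phi)}-X_{(\theta,2\phi)}-X_{(\theta',-2\phi)}+X_{(\theta',2\phi)}.\tag{1}$$
The entries within each half cancel, and the entries between the halves equal $w_i\phi_j$.

Do this in all blocks at once, adding $bL$ to every score in the $b$th block. As $L\to\infty$, the entries of (1) between different blocks tend to zero. Thus $8q$ soft rankings, of total weight $8\lambda/\rho$, reproduce $H$ exactly at levels $\ell$ and above. Their error at lower levels is as small as we wish.

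*Combining the levels.* Treat the levels in the order $h-1,\dots,0$. At each stage, take $H$ to be what remains of $E$ at that level. Choose the offsets so large that the inherited error has norm at most $\|E\|_4/h$ at every stage. No error remains after level $0$. The total weight is at most $(64/\rho)\|E\|_4$, and the number of terms is $\lesssim\sum_\ell n2^{-\ell}\lesssim n$. ∎

**Proof of Lemma 2.** Let $F=(1-\delta)R+\delta/2$. Draw $k$ independent rankings from a distribution with mean $R$, and average their $\pm1$ comparison matrices. Each entry differs from the corresponding entry of $2R-1$ by a variable with fourth moment at most $7/k^2$. Some outcome therefore has error less than $2\sqrt{n/k}$ in $\|\cdot\|_4$. Rankings are limits of soft rankings, so there are scores with
$$2R-1=\frac1k\sum_{a=1}^kX_{\theta^{(a)}}+E,\qquad\|E\|_4\le2\sqrt{n/k}.$$

Take $k=\lceil4C_0^2n/\delta^2\rceil$, so that $C_0\|E\|_4\le\delta$. By Lemma 4, the matrix $2F-1=(1-\delta)(2R-1)$ is a nonnegative combination of $k+O(n)$ matrices $X_\theta$ with total weight at most $1$. Put the remaining weight on $X_0=0$. This gives an ASR of size $O(n/\delta^2)$. Carathéodory's theorem then also gives one of size $\binom n2+1$. ∎

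## 4 Fewer Soft Rankings Do Not Suffice

We now prove the matching bound.

**Lemma 5.** $K(n,\delta)\gtrsim\min\{n^2,n/\delta^2\}$.

We will build $pD^2$ special rankings on $O(pD)$ labels and average some of them. When the margin is a small multiple of $D^{-1/2}$, each soft ranking can imitate essentially one special ranking. A linear test then detects that too few have been used.

### 4.1 Codewords and Tests

Let $p\ge1$ and $D\ge4$ be powers of four. Put $q=\kappa p$ and $m=qD$, where $\kappa$ is the constant of Lemma 6. Give each $i\in[m]$ a *type* $x(i)\in[D]$, with $q$ indices of each type.

Identify $[p]$ and $[D]$ with vector spaces over $\mathbb F_2$. For a triple $\tau=(g,s,t)\in[p]\times[D]\times[D]$, let $\chi_g\in\{\pm1\}^p$ and $\chi_s,\chi_t\in\{\pm1\}^D$ be the corresponding characters.

Let $\eta$ be the following $m\times p$ sign matrix. Its rows of each type consist of $\kappa/2$ copies of the matrix with columns $\chi_g$, and $\kappa/2$ copies of the negative of that matrix. In particular, $\eta^\top\eta=mI$. Given two further $m\times p$ sign matrices $\xi,\xi'$, define
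$$U^\tau_i=\xi_{ig}\,\chi_s(x(i)),\qquad V^\tau_j=\xi'_{jg}\,\chi_t(x(j)).$$

**Definition 4 (Test).** An $m\times m$ matrix $M$ is a test if it has the following two properties.

- (T1) Each $q\times q$ block determined by a pair of types has zero row sums and zero column sums.
- (T2) $|M(S,T)|\le r(r/m)^{2/5}$ for all $r\in[m]$ and all $S,T$ with $|S|,|T|\le r$.

A pair $(U,V)$ of sign vectors is *flat* for $M$ if, for all $i,j\in[m]$ and $y\in[D]$,
$$\Big|\sum_{j':\,x(j')\le y}M_{ij'}V_{j'}\Big|\le1,\qquad\Big|\sum_{i':\,x(i')\le y}U_{i'}M_{i'j}\Big|\le1 .$$

Appendix C constructs the tests that we need.

**Lemma 6.** *There are absolute constants $\kappa\in4\mathbb N$ and $\varepsilon_0,C_1,D_0>0$ with the following property. If $D\ge D_0$, there are $m\times p$ sign matrices $\xi,\xi'$, real $m\times p$ matrices $Z,Z'$, and a nonempty set $\Omega$ of triples such that:*

*(a) We have $|Z_{ig}-\xi_{ig}|\le1/2$ and $Z^\top\xi=mI$. The matrix $Z\eta^\top/(C_1m)$ is a test for which every $(\xi_g,\eta_g)$ is flat. The same holds for $\xi',Z'$.*

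*(b) For every set $\mathcal T$ of at most $\varepsilon_0pD^2$ triples, there is a test $M$ for which every $(U^\tau,V^\tau)$ is flat, and*
$$(U^\tau)^\top MV^\tau=0\quad(\tau\in\mathcal T),\qquad\frac1{|\Omega|}\sum_{\tau\in\Omega}(U^\tau)^\top MV^\tau\ge\frac m{2C_1\sqrt D}.$$

### 4.2 Rankings can Store Bits

Bits take the values $\pm1$. We use three *short words* $f_0,f_1,f_2$, of lengths $p,D,D$, and five *long words* of length $m$. A triple $\tau=(g,s,t)$ assigns $\chi_g,\chi_s,\chi_t$ to the short words and $\eta_g,\xi_g,\xi'_g,U^\tau,V^\tau$ to the long words. We name the long words after these values. Every such assignment satisfies the following constraints.

1. For each short word $f$, with its index space written as $\mathbb F_2^a\times\mathbb F_2^a$, and for all $x,y\in\mathbb F_2^a$,
$$f(x,y)=f(x,0)f(0,y),\quad f(x+y,0)=f(x,0)f(y,0),\quad f(0,x+y)=f(0,x)f(0,y).$$
2. Each bit of the $\eta$-word equals a fixed sign times the bit of $f_0$ that it copies.
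3. Bit $i$ of the $U$-word equals bit $i$ of the $\xi$-word times $f_1(x(i))$. The same relation holds for the $V$-word, the $\xi'$-word and $f_2$.

The constraints in 1 and 3 have the form $z_1z_2z_3=1$. For each of them, add an auxiliary bit $z_4$, to which $\tau$ assigns the value $(z_1+z_2+z_3-1)/2\in\{\pm1\}$. There are now $7m+4p+8D\le10m$ bits. Bit $i$ of a long word has type $x(i)$, and every other bit has type $1$.

Take $4D$ *cells* $(\zeta,x)\in[4]\times[D]$, ordered lexicographically, and call $\zeta$ the *zone*. Place one *pivot* label between each two consecutive cells. Each bit $i$ receives a left label $a_i$ and a right label $b_i$. For a bit of type $x$, the prescribed cells are as follows.

| Value of the bit | Cell of $a_i$ | Cell of $b_i$ |
|---|---|---|
| $-1$ | $(1,x)$ | $(2,x)$ |
| $+1$ | $(3,x)$ | $(4,x)$ |

There are at most $21m$ labels. The *special ranking* $\pi_\tau$ places them as prescribed by $\tau$, with higher cells ranked higher and an arbitrary order within each cell. If $\tau$ assigns the bits $z$, then in $\pi_\tau$,
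$$\mathbf 1[a_i\succ b_j]=\tfrac14(1+z_i)(1-z_j).\tag{2}$$

Let $R$ be the average of the $\pi_\tau$ over $\tau\in\Omega$, and put
$$F=(1-\delta)R+\delta/2 .$$

### 4.3 Soft Rankings Must Commit to a Codeword

We next read bits from an arbitrary ranking $\pi$. Arrange the pivots in the complete binary search tree whose leaves are the cells. A non-pivot label $e$ descends this tree by its comparisons in $\pi$, and reaches a leaf $\operatorname{cell}(e)$. Even if the pivots are out of order,
$$\operatorname{cell}(e)>\operatorname{cell}(e')\quad\Longrightarrow\quad e\succ e',\tag{3}$$
because the pivot at which the two searches separate lies between the two labels.

The *sign* $\sigma(e)$ is $+1$ if $e$ is above the root pivot, and $-1$ otherwise. For $\ell\ge2$, we say that $e$ *errs at step $\ell$* if this is the first step at which it leaves the path to the cell prescribed by its sign. A label that does not err at step $2$ reaches the prescribed zone.

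Read each bit as the sign of its left label. Let $\tau(\pi)$ be the triple of characters nearest to the three short words, with ties broken by a fixed rule.

Suppose that $F$ is an ASR of size $k$. Draw one of its soft rankings according to its weight, and then draw $\pi$ by adding Gumbel noise to the scores. The pairwise probabilities of $\pi$ are given by $F$.

**Lemma 7.** *The random ranking $\pi$ has the following properties.*

*(a) A given label errs at a given step with probability at most $\delta$.*

*(b) The two labels of a given bit have different signs with probability $O(\delta)$. A given constraint fails with probability $O(\delta)$.*

*(c) Each short word has expected relative Hamming distance $O(\delta)$ from its nearest character.*

*(d) There is a set $\mathcal T$ of at most $k$ triples with $\Pr(\tau(\pi)\notin\mathcal T)\lesssim\delta$.*

**Proof.** (a) Let $o$ be the root. Consider the path prescribed for $e$ by the sign $+1$, and let $o'$ be its pivot at step $\ell$. If the path goes below $o'$, then $o'\succ e$ in every special ranking, so $\Pr(e\succ o')=\delta/2$. If the path goes above $o'$, an error requires $o'\succ e\succ o$. The indicator of this event is at most
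$$\mathbf 1[o'\succ e]+\mathbf 1[e\succ o]+\mathbf 1[o\succ o']-1 .$$
This expression vanishes on every special ranking, so its expectation is $\delta/2$. The sign $-1$ is symmetric.

(b) If neither $a_i$ nor $b_j$ errs at step $2$, then (3) gives
$$\sigma(a_i)\sigma(b_j)=1+\sigma(a_i)-\sigma(b_j)-4\cdot\mathbf 1[a_i\succ b_j].$$
The right side is an affine function of three comparisons. By (a), $\mathbb E\,\sigma(a_i)\sigma(b_j)$ is therefore within $O(\delta)$ of the average of $z_iz_j$ over $\Omega$. Taking $i=j$ proves the first claim.

It follows that all first and second moments of the bits read from $\pi$ are within $O(\delta)$ of their averages over $\Omega$. Each constraint has a quadratic penalty, either $(z_1\pm z_2)^2$ or $(z_1+z_2+z_3-1-2z_4)^2$. The penalty vanishes on every special ranking and is at least $4$ when the constraint fails. Its expectation is $O(\delta)$, which proves the second claim.

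(c) For $f:\mathbb F_2^a\to\{\pm1\}$, Fourier expansion gives
$$\mathbb E_{x,y}f(x)f(y)f(x+y)=\sum_\chi\hat f(\chi)^3\le\max_\chi\hat f(\chi).$$
So the relative distance from $f$ to its nearest character is at most the fraction of failed linearity checks (Bellare et al., 1996). Apply this to $f(\cdot,0)$ and $f(0,\cdot)$. The distance from a short word to a character is then at most the sum of the failure fractions of its three families of constraints. Now use (b).

(d) Draw $\pi'$ from the same soft ranking as $\pi$, with fresh noise. Let $a$ be a left label, and let $o'$ be the pivot between zones $1$ and $2$. Each soft ranking $B$ satisfies
$$B(o,a)\le B(o',a)+\Pr\nolimits_B(a\text{ errs at step }2),\qquad B(o',a)B(a,o)\le B(o',o).$$
The second inequality follows by clearing denominators. Multiply the first by $B(a,o)$ and average over the ASR to obtain
$$\Pr(a\text{ has different signs in }\pi,\pi')=2\,\mathbb E\,B(a,o)B(o,a)\le2\big(F(o',o)+\delta\big)=3\delta.$$

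Distinct characters are at relative distance $1/2$. By (c) and the triangle inequality, $\Pr(\tau(\pi)\ne\tau(\pi'))\lesssim\delta$. Let $\mathcal T$ contain a most likely triple for each soft ranking. The largest probability in a distribution is at least its collision probability, so $\Pr(\tau(\pi)\notin\mathcal T)\le\Pr(\tau(\pi)\ne\tau(\pi'))$. ∎

### 4.4 Tests can Detect Missing Codewords

Take the left labels $a_1,\dots,a_m$ of one long word and the right labels $b_1,\dots,b_m$ of another. For a test $M$, define
$$\operatorname{score}(\pi)=\sum_{i,j}M_{ij}\,\mathbf 1[a_i\succ b_j].$$
By (2) and (T1), a special ranking that assigns $U$ and $V$ to these words has score $-U^\top MV/4$. The entries of $M$ sum to zero, so
$$\mathbb E\operatorname{score}(\pi)=\frac{1-\delta}{|\Omega|}\sum_{\tau\in\Omega}\operatorname{score}(\pi_\tau).\tag{4}$$

The next lemma, proved in Appendix B, estimates the score of an arbitrary ranking. Let $u_i=\sigma(a_i)$ and $v_j=\sigma(b_j)$. Let $e_\ell$ be the number of these $2m$ labels that err at step $\ell$.

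**Lemma 8.** *Let $(U,V)$ be flat for a test $M$. Let $d_u$ and $d_v$ be the Hamming distances from $u$ to $U$ and from $v$ to $V$. Put $\Delta=d_v+\sum_{\ell\ge2}2^{-2\ell/5}e_\ell$. For every $\gamma>0$,*
$$\Big|\operatorname{score}(\pi)+\tfrac14u^\top MV\Big|\le\gamma d_u+C_\gamma\Big(\Delta+m\Big(\frac{\Delta}{mD}\Big)^{2/5}\Big),$$
*where $C_\gamma$ depends only on $\gamma$.*

**Proof of Lemma 5.** First let $\delta=\alpha/\sqrt D$, where $0<\alpha\le1$ will be a small constant. Assume $D\ge\max\{D_0,\alpha^{-6}\}$, which gives $(\delta/D)^{2/5}\le\delta$. Suppose that $F$ is an ASR of size $k\le\varepsilon_0pD^2$, and write $\tau=\tau(\pi)=(g,s,t)$. The implied constants below do not depend on $\alpha$.

Lemma 8 is deterministic, so its flat pair may depend on $\pi$. If $\mathbb E d_v\lesssim\delta m$, then $\mathbb E\Delta\lesssim\delta m$ by Lemma 7(a). Jensen's inequality then gives
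$$\mathbb E\Big|\operatorname{score}(\pi)+\tfrac14u^\top MV\Big|\le\gamma\,\mathbb Ed_u+O(C_\gamma\delta m).\tag{5}$$

*The long words are close to their intended values.* Use the $\xi$-word and the $\eta$-word, with $M=Z\eta^\top/(C_1m)$ and $(U,V)=(\xi_g,\eta_g)$. Constraint 2 and Lemma 7(b,c) give $\mathbb Ed_v\lesssim\delta m$. Since $\xi_g^\top Z_g=m$ and $\xi_{ig}Z_{ig}\ge1/2$,
$$u^\top MV=\frac{u^\top Z_g}{C_1}\le\frac{m-d_u}{C_1}.$$
Every special ranking has score $-m/(4C_1)$. Applying (4) and (5) with $\gamma=1/(8C_1)$ gives
$$\frac{(1-\delta)m}{4C_1}\le\frac{m-\mathbb Ed_u}{4C_1}+\frac{\mathbb Ed_u}{8C_1}+O(\delta m).$$
Hence the $\xi$-word has expected distance $O(\delta m)$ from $\xi_g$. The same argument applies to the $\xi'$-word. By constraint 3 and Lemma 7(b,c), the $U$-word and $V$-word have expected distance $O(\delta m)$ from $U^\tau$ and $V^\tau$. This holds whether they are read from left labels or right labels.

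*Too few triples are used.* Take $\mathcal T$ from Lemma 7(d), and take the corresponding $M$ from Lemma 6(b). Use the $U$-word and the $V$-word, with $(U,V)=(U^\tau,V^\tau)$. By flatness, the entries of $MV$ have absolute value at most $1$, so
$$|u^\top MV|\le2d_u+|U^\top MV|\le2d_u+m\,\mathbf 1[\tau\notin\mathcal T].$$
Thus (5) gives $|\mathbb E\operatorname{score}(\pi)|\lesssim\delta m=\alpha m/\sqrt D$. On the other hand, $\delta\le1/2$, so (4) and Lemma 6(b) give
$$|\mathbb E\operatorname{score}(\pi)|\ge\frac m{16C_1\sqrt D}.$$
These bounds contradict each other for a sufficiently small absolute constant $\alpha$, which we now fix.

*Choice of parameters.* The function $K(n,\delta)$ is nonincreasing in $\delta$. It is nondecreasing in $n$, since rankings can be extended and soft rankings restricted. We have therefore proved
$$K(n,\delta)>\varepsilon_0pD^2\quad\text{if}\quad n\ge21\kappa pD,\quad\delta\le\alpha/\sqrt D,\quad D\ge\max\{4,D_0,\alpha^{-6}\}.$$

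Suppose that $\min\{n,\delta^{-2}\}$ exceeds a sufficiently large constant. Let $D$ be the largest power of four not exceeding $\min\{\alpha^2/\delta^2,n/(21\kappa)\}$. Let $p$ be the largest power of four with $21\kappa pD\le n$. Then
$$K(n,\delta)\gtrsim nD\gtrsim n\min\{n,\delta^{-2}\}.$$

In the remaining case, it suffices to show $K(n,\delta)\ge n/2$. The ASRs of size $k$ are a smooth image of a set of dimension $kn-1$. They can cover a set of dimension $\binom n2$ only if $kn-1\ge\binom n2$, which forces $k\ge n/2$. ∎

Lemmas 2 and 5 prove Theorem 1. Because small errors can be canceled, the lower bound also applies to approximation.

**Corollary 9.** *Suppose that every network in $\mathcal P_n$ is within $\varepsilon>0$, in every entry, of an ASR of size $k$. Then $k\gtrsim\min\{n^2,\varepsilon^{-2}\}$.*

**Proof.** The hypothesis also holds for $n'=\min\{n,\lfloor c'\varepsilon^{-2}\rfloor\}$ labels, where $c'$ is a small constant. If $n'$ is bounded by a constant, the claim follows from $k\ge1$. Otherwise put $\delta=2C_0\varepsilon\sqrt{n'}\le 2C_0\sqrt{c'}$.

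Canceling the error as in Lemma 2 gives $K(n',\delta)\le k+Cn'$. Theorem 1 gives $K(n',\delta)\ge cn'\min\{n',\delta^{-2}\}$. For $c'$ small and $n'$ large, this lower bound is at least $2Cn'$. Hence $k\gtrsim\min\{n'^2,\varepsilon^{-2}\}\gtrsim\min\{n^2,\varepsilon^{-2}\}$. ∎

## 5 Discussion

Rankings and soft rankings generate the same networks up to closure, but at different costs. At any fixed margin, a covariate with $O(n)$ strata can reproduce every network, although almost every such network needs about $n^2/2$ distinct rankings. In the worst case, this advantage decreases with the square of the margin. It is only a constant factor once $\delta$ has order $n^{-1/2}$.

Like the correspondence that it refines, Theorem 1 concerns contexts that use common adjustment weights. We have not optimized its constants. The lower bound comes from specially constructed networks, and it leaves open how many strata a uniformly random point of $\mathcal P_n$ requires.

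## Appendix A Proof of Lemma 3

For a random $q\times p$ sign matrix and $t\ge0$, each of the following holds with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorems 4.4.5 and 4.6.1):
$$\|\Phi\|\le C(\sqrt q+\sqrt p+t),\qquad\|\Phi^\top\Phi/q-I\|\le C\max\{\beta,\beta^2\},\quad\beta=\frac{\sqrt p+t}{\sqrt q}.$$
Take $t^2=2\rho q\log(e/\rho)$. Apply the first bound to each submatrix $\Phi_S$ with at most $\rho q$ rows, of which there are at most $(e/\rho)^{\rho q}$. For a sufficiently small $\rho\le1/16$, with probability at least $1-4e^{-\rho q}$,
$$\|\Phi^\top\Phi/q-I\|\le\tfrac14,\qquad\|\Phi_S\|^2\le q/4\quad\text{for all }|S|\le\rho q.$$

We construct $\Psi$ by adapting the truncation method of Lyubarskii and Vershynin (2010). Let $\operatorname{clip}$ truncate each coordinate to $[-1,1]$, and put
$$N(z)=z-\Phi^\top\operatorname{clip}(\Phi z)/q.$$
If $\|z\|\le\sqrt\rho/2$, at most $\|\Phi z\|^2\le\rho q/2$ coordinates are truncated. For $z,z'$ in this ball, we therefore have
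$$\operatorname{clip}(\Phi z)-\operatorname{clip}(\Phi z')=(I-J)\Phi(z-z'),$$
where $J$ is diagonal with entries in $[0,1]$, at most $\rho q$ of them nonzero. Since $\|I-\Phi^\top\Phi/q+\Phi^\top J\Phi/q\|\le1/2$, the map $N$ is $\frac12$-Lipschitz on the ball.

For $\|a\|\le\rho\le\sqrt\rho/4$, the map $z\mapsto a+N(z)$ is a contraction of the ball into itself. Its fixed point $z(a)$ is odd and $2$-Lipschitz in $a$. Put $\Psi(a)=\operatorname{clip}(\Phi z(a))$. Then $\Phi^\top\Psi(a)=qa$, and the Lipschitz constant of $\Psi$ is at most $2\sqrt{5q/4}\le3\sqrt q$. Extend $\Psi$ to $\mathbb R^p$ by first projecting onto the ball of radius $\rho$. ∎

## Appendix B Proof of Lemma 8

A *comparison matrix* has entries $P_{ij}=\mathbf 1[\alpha_i>\beta_j]$ for some real numbers $\alpha_i,\beta_j$. Write $\langle M,P\rangle_{S,T}=\sum_{i\in S,j\in T}M_{ij}P_{ij}$. We bound these sums by repeated halving, a method familiar from the study of random tournaments (Fernandez de la Vega, 1983).

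**Lemma 10.** *For every test $M$ and comparison matrix $P$,*
$$|\langle M,P\rangle_{S,T}|\lesssim(|S|+|T|)\Big(\frac{\min\{|S|,|T|\}}m\Big)^{2/5}.$$

**Proof.** Splitting the larger set into pieces no larger than the smaller set, (T2) gives
$$|M(S,T)|\le(|S|+|T|)\big(\min\{|S|,|T|\}/m\big)^{2/5}.\tag{6}$$
By symmetry, assume $|T|\le|S|$. After a small upward perturbation, we may assume that the $\beta_j$ are distinct.

Split $S$ and $T$ at a median value $\beta_{j_0}$. The support of $P$ consists of the rectangle $\{\alpha_i>\beta_{j_0}\}\times\{\beta_j\le\beta_{j_0}\}$ and two smaller comparison matrices. These have disjoint rows, disjoint columns, and at most $|T|/2$ columns each.

Recurse on them. The rectangles at depth $d$ have disjoint rows, disjoint columns, and at most $2^{-d}|T|$ columns each. By (6), they contribute at most $(|S|+|T|)(2^{-d}|T|/m)^{2/5}$. Sum over $d$. ∎

We now prove Lemma 8. Let $a_i^*$ be the cell prescribed for $a_i$ by $u_i$, and let $b_j^*$ be the cell prescribed for $b_j$ by $V_j$. Define four comparison matrices:
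$$P_{ij}=\mathbf 1[a_i\succ b_j],\qquad P^*_{ij}=\mathbf 1[a_i^*>b_j^*],$$
$$P^L_{ij}=\mathbf 1[\operatorname{cell}(a_i)>b_j^*],\qquad P^R_{ij}=\mathbf 1[a_i^*>\operatorname{cell}(b_j)].$$
As in (2), $\langle M,P^*\rangle=-u^\top MV/4$. We must therefore bound $\langle M,P-P^*\rangle$.

Let $I$ be the set of $i$ for which $a_i$ errs at step $2$. Let $J$ be the set of $j$ for which $b_j$ errs at step $2$ or $v_j\ne V_j$. Then $|I|+|J|\le e_2+d_v\le2\Delta$. By (3), $P=P^*$ on $I^c\times J^c$. By Lemma 10, any comparison matrix contributes $O(\Delta)$ on $I\times J$. It remains to bound four terms.

*The term $\langle M,P^L-P^*\rangle_{I,J^c}$.* At a cost of $O(\Delta)$, replace $J^c$ by $[m]$. Fix a row $i$, and put $\Sigma(y)=\sum_{x(j)\le y}M_{ij}V_j$. For a cell $\omega=(\zeta,y)$, (T1) shows that $\sum_jM_{ij}\mathbf 1[\omega>b_j^*]$ equals
$$0,\qquad-\tfrac12\Sigma(y-1),\qquad-\tfrac12\Sigma(D),\qquad\tfrac12\Sigma(y-1)-\tfrac12\Sigma(D)$$
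for $\zeta=1,2,3,4$, respectively. By flatness, each row contributes at most $2$. The term is $O(\Delta)$.

*The term $\langle M,P^R-P^*\rangle_{I^c,J}$.* At a cost of $O(\Delta)$, replace $I^c$ by $[m]$. If the cells $a_i^*$ were prescribed by $U$, the same computation on columns would give the bound $2|J|$. Using $u$ in place of $U$ changes $d_u$ rows. By Lemma 10, this changes the sum by at most
$$C(d_u+|J|)(|J|/m)^{2/5}.$$
If $C(|J|/m)^{2/5}\le\gamma$, this is at most $\gamma d_u+C|J|$. Otherwise $d_u\le m\le(C/\gamma)^{5/2}|J|$. In both cases, the term is at most $\gamma d_u+C_\gamma\Delta$ in absolute value.

*The term $\langle M,P-P^L\rangle_{I,J^c}$.* Assign each $j\notin J$ to the node of the search tree at which $b_j$ errs, or to the leaf $b_j^*$ if it never errs. Let $T_\nu$ be the set assigned to the node or leaf $\nu$. Let $S_\nu$ be the set of $i\in I$ with $\operatorname{cell}(a_i)$ in the subtree of $\nu$.

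For $j\in T_\nu$, both $\operatorname{cell}(b_j)$ and $b_j^*$ lie in this subtree. By (3), $P_{ij}=P^L_{ij}$ for $i\in I\setminus S_\nu$. The term thus equals $\sum_\nu\langle M,P-P^L\rangle_{S_\nu,T_\nu}$.

The nodes used at a fixed step $\ell\ge3$ have disjoint sets $S_\nu$. They also satisfy $|T_\nu|\le8m2^{-\ell}$ and $\sum_\nu|T_\nu|\le e_\ell$. By Lemma 10, they contribute $O((|I|+e_\ell)2^{-2\ell/5})$. The sum over $\ell$ is $O(\Delta)$.

Each of the $4D$ leaves has $|T_\nu|\le q$. By Lemma 10 and concavity, the leaves contribute at most a constant times
$$|I|+q\sum_\nu\Big(\frac{|S_\nu|}m\Big)^{2/5}\le|I|+4m\Big(\frac{|I|}{4Dm}\Big)^{2/5}.$$

*The term $\langle M,P-P^R\rangle_{I^c,J}$.* The preceding argument applies with rows and columns exchanged, and gives the same bound with $|J|$ in place of $|I|$.

Adding the four bounds proves the lemma. ∎

## Appendix C Proof of Lemma 6

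Call a random matrix $Z$ *subgaussian* if $\mathbb Ee^{\langle Z,L\rangle}\le e^{C\|L\|_F^2}$ for every matrix $L$ of the same shape. By Hölder's inequality, a sum of boundedly many subgaussian matrices is subgaussian.

We use the following published facts.

- If $f$ is $1$-Lipschitz and $Q$ is uniform on a cube $[-1,1]^d$, then $\mathbb Ee^{\lambda(f(Q)-\mathbb Ef(Q))}\le e^{C\lambda^2}$ for all real $\lambda$. For a standard Gaussian vector $G$, each tail of $f(G)-\mathbb Ef(G)$ beyond $t$ has probability at most $e^{-t^2/2}$. See Vershynin (2018, Section 5.2).
- The standard Gaussian measure of an intersection of closed, origin-symmetric convex sets is at least the product of their measures (Royen, 2014).
- Marginals of log-concave functions are log-concave (Prékopa, 1973).

### C.1 Sign Matrices with Bounded Duals

**Lemma 11.** *There is an absolute constant $\kappa\in4\mathbb N$ such that, for every $p\ge1$ and $q=\kappa p$, there are random $q\times p$ matrices $\xi,Z$ with the following properties. The matrix $\xi$ is a sign matrix, $Z$ is subgaussian, and always*
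$$|Z_{ig}-\xi_{ig}|\le\tfrac12,\qquad Z^\top\xi=qI,\qquad Z^\top\mathbf 1=0.$$

**Proof.** Put $q_0=q/4$, and take independent random $q_0\times p$ sign matrices $\Phi,\Phi'$. Each will be used to cancel the off-diagonal inner products of the other. Let $\Psi'$ be the map of Lemma 3 for $\Phi'$, or the zero map if $\Phi'$ is not spread.

Split each entry $\phi$ of $\Phi$ as $\phi w+\phi(1-w)$, with independent $w$ uniform on $[0,1]$. This writes $\Phi=Q^{(1)}+Q^{(2)}$, where each $Q^{(e)}$ is uniform on a cube. Let $\Phi_{<g}$ and $\Phi_{>g}$ keep the columns before and after $g$, respectively, and have zeros elsewhere. The four vectors
$$\Phi_{<g}^\top Q^{(e)}_g/q_0,\qquad\Phi_{>g}^\top Q^{(e)}_g/q_0\qquad(e=1,2)\tag{7}$$
sum to column $g$ of $\Phi^\top\Phi/q_0-I$.

Let column $g$ of $\Gamma'$ be the sum of $\frac18\Psi'(8a)$ over the four vectors $a$ in (7). We omit a term if its matrix $\Phi_{<g}$ or $\Phi_{>g}$ has norm greater than $2\sqrt{q_0}$. The entries of $\Gamma'$ lie in $[-\frac12,\frac12]$. Define $\Gamma$ in the same way, with $\Phi$ and $\Phi'$ exchanged.

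These corrections are subgaussian. Indeed, fix $e$ and consider the terms that use $\Phi_{<g}$. Condition on $\Phi'$ and on the columns of $Q^{(1)},Q^{(2)}$ before $g$. The term for column $g$ is then an odd, $6$-Lipschitz function of the uniform vector $Q^{(e)}_g$. It is therefore conditionally centered and subgaussian. Iterating over $g$ shows that these terms form a subgaussian matrix. For the terms that use $\Phi_{>g}$, reverse the order of the columns.

Let $\mathcal E$ be the event that $\Phi,\Phi'$ are spread and that all $8p$ vectors of the form (7), for either matrix, have norm at most $\rho/8$. Condition on $\Phi_{<g}$ with $\|\Phi_{<g}\|\le2\sqrt{q_0}$. The norm of the corresponding vector has mean at most $\sqrt{p/q_0}=2/\sqrt\kappa$, and is $2/\sqrt{q_0}$-Lipschitz in $Q_g^{(e)}$. The same holds for $\Phi_{>g}$. For $\kappa$ large, it follows that
$$\Pr(\mathcal E^c)\le8e^{-\rho q_0}+8pe^{-cq_0}\le\tfrac12\qquad\text{for all }p\ge1.$$

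On $\mathcal E$ no term is omitted, and
$$\Phi'^\top\Gamma'=\Phi^\top\Phi-q_0I,\qquad\Phi^\top\Gamma=\Phi'^\top\Phi'-q_0I.$$
Put
$$\xi_0=\begin{pmatrix}\Phi\\ \Phi'\end{pmatrix},\quad Z_0=\begin{pmatrix}\Phi-\Gamma\\ \Phi'-\Gamma'\end{pmatrix},\quad\xi=\begin{pmatrix}\xi_0\\-\xi_0\end{pmatrix},\quad Z=\begin{pmatrix}Z_0\\-Z_0\end{pmatrix}.$$
On $\mathcal E$ we have $\xi_0^\top Z_0=2q_0I$, so all three required relations hold.

Finally, condition on $\mathcal E$ and multiply $(\xi,Z)$ by one independent random sign. The moment generating function of the resulting $Z$ is
$$\mathbb E[\cosh\langle Z,L\rangle\mid\mathcal E]\le1+2\big(e^{C\|L\|_F^2}-1\big)\le e^{2C\|L\|_F^2}.\qquad∎$$

### C.2 Large Convex Sets

The next lemma uses the distance from a Gaussian point to sections of a convex set, as in Rothvoss (2017).

**Lemma 12.** *There are absolute constants $\varepsilon_0,N_0>0$ with the following property. Let $N\ge N_0$, and let $\mathcal K\subset\mathbb R^N$ be closed, convex and origin-symmetric, with Gaussian measure at least $e^{-\varepsilon_0N}$. Then there is a nonempty $\Omega\subset[N]$ such that, for every $\mathcal T\subset[N]$ with $|\mathcal T|\le\varepsilon_0N$, some $w\in\mathcal K$ vanishes on $\mathcal T$ and has average at least $1/2$ on $\Omega$.*

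**Proof.** Fix $\mathcal T$. The Gaussian measure of the section of $\mathcal K$ with prescribed coordinates on $\mathcal T$ is an even, log-concave function of those coordinates. It is largest at zero. So the central section $\mathcal K_{\mathcal T}$ has measure at least $e^{-\varepsilon_0N}$ within its coordinate subspace.

Let $G$ be a standard Gaussian vector. The distance from its projection on that subspace to $\mathcal K_{\mathcal T}$ vanishes with probability at least $e^{-\varepsilon_0N}$. By concentration, this distance has mean at most $\sqrt{2\varepsilon_0N}$. Including the coordinates in $\mathcal T$ gives $\mathbb E\operatorname{dist}(G,\mathcal K_{\mathcal T})\le3\sqrt{\varepsilon_0N}$.

The probability that $\operatorname{dist}(G,\mathcal K_{\mathcal T})>\sqrt N/7$ for some $\mathcal T$ is therefore at most
$$(e/\varepsilon_0)^{\varepsilon_0N}\exp\Big(-\tfrac N2\big(\tfrac17-3\sqrt{\varepsilon_0}\big)^2\Big).$$
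This tends to zero if $\varepsilon_0$ is small. Also, $\Omega=\{\tau:G_\tau\ge1\}$ has at least $N/10$ elements with probability tending to one.

Fix a $G$ with both properties, and let $w$ be its nearest point in $\mathcal K_{\mathcal T}$. The average of $|w-G|$ on $\Omega$ is at most $\sqrt{10}/7<1/2$. ∎

### C.3 Constructing the Tests

Stack $D$ independent copies of the pair in Lemma 11, one for each type, to obtain $m\times p$ matrices $\xi,Z$. Let $(\xi',Z')$ be an independent copy. Both $Z$ and $Z'$ are subgaussian, and they satisfy the first two relations of Lemma 6(a).

For $r\in[m]$, put $\ell_r=r\log(em/r)$. There are at most $e^{2\ell_r}$ pairs $(S,T)$ with $|S|,|T|\le r$. Suppose that a bound holds for each such pair with probability at least $1-2e^{-7\ell_r}$. Then it holds for all $r,S,T$ with probability at least $1-2\sum_re^{-5r}>0.98$.

*Part (a).* Let $M=Z\eta^\top$. The columns of $Z$ and $\eta$ sum to zero within each type, which gives (T1). The partial sums for $(\xi_g,\eta_g)$ are $yqZ_{ig}$ and $yq\eta_{jg}$, which are at most $3m/2$ in absolute value. Moreover,
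$$M(S,T)=\big\langle Z,\mathbf 1_S(\eta^\top\mathbf 1_T)^\top\big\rangle,\qquad\|\mathbf 1_S(\eta^\top\mathbf 1_T)^\top\|_F\le r\sqrt m .$$
So, with probability at least $0.98$, we have $|M(S,T)|\lesssim r\sqrt{m\ell_r}\lesssim m\,r(r/m)^{2/5}$ for all $r,S,T$. The same holds for $Z'$. Dividing by $C_1m$ gives (a).

*Candidates for part (b).* Let $N=pD^2$. For a family $W=(W^{(g)})_{g\in[p]}\in\mathbb R^N$ of $D\times D$ matrices, put
$$M^W_{ij}=\sum_gZ_{ig}\,W^{(g)}_{x(i),x(j)}\,Z'_{jg}.$$
This satisfies (T1). Let $\mathcal K_0$ be the set of $W$ such that, for every $g$:

1. each entry of $W^{(g)}$ has absolute value at most $C_2$;
2. $\max_{y}\big|\sum_{y'\le y}W^{(g)}_{x,y'}\chi_t(y')\big|\le C_2\sqrt D$ for all $x,t$, and likewise for the transpose of $W^{(g)}$;
3. for all $b\in[D]$, every $b\times b$ submatrix of $W^{(g)}$ has norm at most $C_2\sqrt{b\log(eD/b)}$.

For each $g$, these conditions define $D^2$, $2D^2$ and one closed symmetric convex sets, respectively. The Gaussian measure of each set tends to one as $C_2\to\infty$, uniformly in $D$. For condition 2, this is Kolmogorov's maximal inequality. For condition 3, it follows by a union bound, since a $b\times b$ Gaussian matrix has norm above $2\sqrt b+t$ with probability at most $e^{-t^2/2}$. By Royen's inequality, we can choose $C_2$ so that $\mathcal K_0$ has measure at least $e^{-\varepsilon_0N/2}$.

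For $\tau=(g,s,t)$, the relation $Z'^\top\xi'=qI$ within each type gives
$$\sum_{j:\,x(j)\le y}M^W_{ij}V^\tau_j=q\,Z_{ig}\sum_{y'\le y}W^{(g)}_{x(i),y'}\chi_t(y').\tag{8}$$
For $W\in\mathcal K_0$, this is $O(q\sqrt D)$. The same holds for the partial column sums against $U^\tau$. We also have
$$(U^\tau)^\top M^WV^\tau=q^2D\,\widehat W(\tau),\qquad\widehat W(\tau)=\frac1D\chi_s^\top W^{(g)}\chi_t.\tag{9}$$
The map $W\mapsto\widehat W$ is orthogonal.

*Property (T2).* For a fixed linear map $L$ and an independent standard Gaussian $G$,
$$\mathbb Ee^{\lambda\langle Z,LZ'\rangle}\le\mathbb Ee^{C\lambda^2\|LZ'\|_F^2}=\mathbb Ee^{\sqrt{2C}\lambda\langle G,LZ'\rangle}\le\mathbb Ee^{2C^2\lambda^2\|L^\top G\|_F^2}\le e^{4C^2\lambda^2\|L\|_F^2},$$
provided that $8C^2\lambda^2\|L\|^2\le1$. This is the usual comparison proof of the decoupled Hanson–Wright inequality. It shows that, with probability at least $1-2e^{-t}$,
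$$|\langle Z,LZ'\rangle|\lesssim\|L\|_F\sqrt t+\|L\|\,t.\tag{10}$$

Fix $W\in\mathcal K_0$ and sets with $|S|,|T|\le r$. Then $M^W(S,T)=\langle Z,LZ'\rangle$, where $L$ is block diagonal with blocks $\big(W^{(g)}_{x(i),x(j)}\big)_{i\in S,j\in T}$. Condition 1 gives $\|L\|_F\lesssim r\sqrt p$.

We claim that $\|L\|\lesssim\sqrt{q\ell_r}$. If $r\le q$, condition 1 gives $\|L\|\le C_2r\le C_2\sqrt{q\ell_r}$. If $r>q$, let $\mu_x$ and $\mu'_x$ be the fractions of type $x$ that lie in $S$ and $T$. Block $g$ has norm
$$q\,\big\|\operatorname{diag}(\mu)^{1/2}\,W^{(g)}\operatorname{diag}(\mu')^{1/2}\big\|.$$
Its square is convex in each of $\mu,\mu'$ separately. Both vectors lie in $[0,1]^D$ and have sum at most $b=\lceil r/q\rceil$. The maximum over this set is attained at $0/1$ vectors with at most $b$ ones. Condition 3 therefore bounds the norm by $C_2q\sqrt{b\log(eD/b)}\lesssim\sqrt{q\ell_r}$, proving the claim.

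Apply (10) with $t=7\ell_r$. For each fixed $W\in\mathcal K_0$, with probability at least $0.98$,
$$|M^W(S,T)|\le C\sqrt q\,\ell_r^{3/2}\le C_3\,q\sqrt D\;r(r/m)^{2/5}\qquad\text{for all }r,S,T.\tag{11}$$

*Conclusion.* Let $\mathcal K$ be the set of $W\in\mathcal K_0$ that satisfy (11). It is closed, convex and symmetric. By Fubini's theorem and Markov's inequality, it has at least half the Gaussian measure of $\mathcal K_0$ with probability at least $0.96$. Fix $\xi,Z,\xi',Z'$ for which this and part (a) both hold.

For $D_0$ large, we have $N\ge N_0$, and $\mathcal K$ has measure at least $e^{-\varepsilon_0N}$. Apply Lemma 12 to $\{\widehat W:W\in\mathcal K\}$ to obtain $\Omega$. Given $\mathcal T$, choose $W\in\mathcal K$ such that $\widehat W$ vanishes on $\mathcal T$ and has average at least $1/2$ on $\Omega$. Put
$$M=\frac{M^W}{C_1q\sqrt D}.$$
For $C_1$ large, (8) and (11) show that $M$ is a test for which every $(U^\tau,V^\tau)$ is flat. By (9), $(U^\tau)^\top MV^\tau$ vanishes on $\mathcal T$, and its average on $\Omega$ is at least
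$$\frac{q^2D}{2C_1q\sqrt D}=\frac m{2C_1\sqrt D}.\qquad∎$$
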